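# APPROXIMATION THRESHOLDS FOR DISTRIBUTED ONLINE TARGET TRACKING WITH PRIVATE AND SHARED GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed online submodular algorithms such as POSMA guarantee the ratio $1-1/e$ and are tested on a tracking utility in which each target pays $1/d$, where $d$ is its distance to the nearest agent. This paper asks how far the ratio can be improved in polynomial time for such utilities. We allow any nonincreasing payoff $\varphi(d)$ on a known finite metric space, with objectives fixed independently of the agents' actions. The hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

If each agent knows only its own current candidate positions when it acts, and $\varphi$ vanishes at infinity, then $1-1/e$ is optimal. This holds on a line with one target per round, where positions may jump between rounds.

If all current candidate positions are known to everyone, the answer is governed by $\theta=\inf_r\varphi(3r)/\varphi(r)$. Over general metrics, the optimal ratio exceeds $1-1/e$ by between $\theta/40$ and $\theta/e$. It equals $1-(1-\theta)/e$ when $\theta\le1/70$, which includes $\varphi(d)=d^{-p}$ for $p\ge4$. For $1/d$ it lies between $0.657$ and $0.755$, and its exact value remains open. The algorithm uses local marginal oracles and works over $B$-strongly connected digraphs with known $B$. Its main tool is a dependent rounding that spreads agents across clusters while hitting every set at least as often as Poisson sampling does.

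## 1 INTRODUCTION

When every agent chooses one action and the team utility is monotone submodular, coordination is submodular maximization over a partition matroid. The ratio $1-1/e$ is achievable offline (Calinescu et al., 2011) and is optimal already for coverage functions unless $\mathrm P=\mathrm{NP}$ (Feige, 1998). With curvature $c$, the optimal value-oracle ratio is $1-c/e$ (Sviridenko et al., 2017).

Online coordination has reached the same ratios. Xu et al. (2023) gave a sequential greedy method with bounded tracking regret. MA-OSMA attains $(1-e^{-c})/c$ on fixed connected graphs (Zhang et al., 2025a), and MA-SPL attains $1-c/e$ (Zhang et al., 2025b). POSMA carries the former ratio to time-varying digraphs (Anonymous, 2027). Pedramfar & Aggarwal (2026) determine optimal coefficients for general objectives in several query models.

These optimality results do not settle the motivating application. The utility in Anonymous (2027) is $\sum_j\max_{a\in\mathcal A}1/d(a,j)$. Its simulations have 300 actions and 30 targets, so some action is not the unique nearest one to any target. The curvature is therefore one, and the guarantees above give at most $1-1/e$. On the other hand, distances obey the triangle inequality, which none of these analyses uses.

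Finding the right ratio raises two difficulties. **(1) Agents see part of the geometry before acting.** A shared coordinate system may let them avoid one another without communicating. A lower bound must therefore cover strategies that depend on an agent's current position. **(2) Spreading agents creates positive correlations.** If two agents with fixed marginals are negatively correlated on one pair of actions, they are positively correlated on another pair. Helping one target can thus hurt a second, and an exact threshold leaves no room for such a loss. The contributions are the following.

- We prove that the ratio $1-1/e$ of POSMA cannot be improved for its tracking utility when current positions are private and may change arbitrarily, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The construction lies on a line, and all agents have the same fixed displacements.
- When current positions are shared, we exceed $1-1/e$ for every payoff with $\theta>0$, and reach $0.657$ for $1/d$. Under the same complexity assumption, the gain is optimal over general metrics up to a constant factor, and exactly optimal for $\theta\le1/70$.
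- We give a marginal-preserving rounding whose probability of missing any set $S$ is at most $e^{-x(S)}$. The bound improves strictly when $S$ has positive mass in prescribed clusters.

Several ingredients are known. The metric with distances one and three, and the iteration from partial covers to set cover, are due to Guha & Khuller (1999). Backup facilities at three times the radius appear in Chudak & Shmoys (2003). The concave extension is that of Ageev & Sviridenko (2004), and Si Salem et al. (2024) use such extensions online. Angriman et al. (2021) study a related inverse-distance objective under a cardinality constraint, with guarantees below $1-1/e$.

Resolving contention to pass $1-1/e$ goes back to Feige & Vondrák (2006), and our equalized acceptance probabilities follow Alaei (2014). The closest rounding results are the strong negative correlation schemes of Bansal et al. (2016) and Harris (2024). They control restricted families of edges, such as those at one machine, whereas we need a bound for every set.

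## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Preliminaries

**Notations.** There are $N\ge2$ agents with disjoint nonempty action sets $\mathcal V_i$. Let $\mathcal V=\bigcup_i\mathcal V_i$ and $n=|\mathcal V|$. A policy $\mathbf x$ gives a probability distribution on each $\mathcal V_i$, and $x(W)=\sum_{a\in W}x_a$. We write $\psi(z)=z-\ln(1+z)\ge0$ for $z>-1$.

**Communication.** The digraphs $\mathcal G_t$ are $B$-strongly connected if their union over any $B$ consecutive rounds is strongly connected. As in POSMA, the messages of a round are exchanged after its actions.

**Kernels.** A kernel is a nonincreasing function $\varphi:(0,\infty)\to[0,\infty)$ that is not identically zero. Its tripling ratio is
$$\theta=\inf\{\varphi(3r)/\varphi(r):\varphi(r)>0\}.$$
For $\varphi(d)=d^{-p}$ we have $\theta=3^{-p}$.

### 2.2 Problem Formulation

A finite metric space with disjoint sets of sites $\mathcal X$ and target locations $\mathcal Y$ is known to all agents. Round $t$ has a placement $\pi_t:\mathcal V\to\mathcal X$ and target weights $w_{t,j}\ge0$. Its utility is
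$$f_t(\mathcal A)=\sum_{j\in\mathcal Y}w_{t,j}\max_{a\in\mathcal A}\varphi\big(d(\pi_t(a),j)\big),\qquad f_t(\emptyset)=0.\tag{1}$$

Each agent picks one action without knowing $w_t$, and the choices form $\mathcal A_t$. Afterwards agent $i$ may query $\mathcal O_t^i(a,\mathcal A)=f_t(\mathcal A\cup\{a\})-f_t(\mathcal A)$ for $a\in\mathcal V_i$ and $\mathcal A\subseteq\mathcal V$. We compare two information patterns.

- **Private geometry.** Before acting, agent $i$ sees $\pi_t$ only on $\mathcal V_i$.
- **Shared geometry.** Before acting, every agent sees all of $\pi_t$. Fixed candidate positions are a special case.

**Dynamic α-regret.** Let $\mathcal A_t^*$ maximize $f_t$ with at most one action per agent. Ties are broken to minimize $C_T=\sum_{t<T}|\mathcal A^*_{t+1}\triangle\mathcal A^*_t|$. Define
$$\mathrm{Reg}_\alpha(T)=\alpha\sum_{t=1}^Tf_t(\mathcal A_t^*)-\sum_{t=1}^Tf_t(\mathcal A_t).$$

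### 2.3 Concave Extension

Let $\mathcal W_t$ be the family of distinct nonempty sets $\{a:\varphi(d(\pi_t(a),j))\ge v\}$, for $j\in\mathcal Y$ and $v>0$. It has at most $n|\mathcal Y|$ members. Integrating (1) over the level $v$ gives
$$f_t(\mathcal A)=\sum_{W\in\mathcal W_t}c_{t,W}\mathbf 1[\mathcal A\cap W\neq\emptyset],\qquad c_{t,W}\ge0.$$

**Definition 1 (Concave extension).** Let $\bar F_t(\mathbf x)=\sum_Wc_{t,W}\min\{1,x(W)\}$.

This function agrees with $f_t$ on indicator vectors. A supergradient at $\mathbf x$ is
$$[\mathbf g_t(\mathbf x)]_a=\sum_{W\ni a,\ x(W)<1}c_{t,W}\in[0,f_t(\{a\})].\tag{2}$$
Under shared geometry, agent $i$ can compute its own entries of (2). For $a\in W\cap\mathcal V_i$,
$$\mathcal O_t^i(a,\mathcal V\setminus W)=\sum_{W'\in\mathcal W_t:\ a\in W'\subseteq W}c_{t,W'},$$
and this system is triangular when the sets containing $a$ are ordered by size.

## 3 CLUSTER-ROUNDED ONLINE ASCENT ALGORITHM

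We represent a policy by disjoint unit intervals $\Omega_1,\dots,\Omega_N$, where $\Omega_i$ is cut into pieces of lengths $x_a$, $a\in\mathcal V_i$. A point of $\Omega=\bigcup_i\Omega_i$ determines an action and hence a site. Subsets of $\Omega$ are finite unions of intervals, and $|S|$ denotes length. Let $\Omega(j,r)$ be the set of points whose site is within distance $r$ of $j$. Throughout, $L=9/5$.

**Algorithm 1: Cluster rounding**

**Input:** a policy, a placement, and parameters $0<\beta\le\mu<1$. Set $\kappa=1/(L+\beta)$.

1. For each $j\in\mathcal Y$, let $r_j$ be the least radius with $|\Omega(j,r_j)|\ge\mu$.
2. Scan $\mathcal Y$ by nondecreasing $r_j$. While the unclustered part of $\Omega(j,r_j)$ has length at least $\beta$, cut from it a new cluster of length $\beta$.
3. Call the clusters $K_1,\dots,K_M$ and the remainder $K_0$. Set $m_{ik}=|K_k\cap\Omega_i|$ and $Q_{ik}=L+\sum_{i'\ge i}m_{i'k}$. Mark every cluster free.
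4. For $i=1,\dots,N$, draw a uniform point of $\Omega_i$.
   - If it lies in a free cluster $K_k$, accept it with probability $1/Q_{ik}$. On acceptance, close $K_k$.
   - If it lies in $K_0$, accept it with probability $\kappa$.
   - If it is not accepted, replace it by a fresh uniform point of $\Omega_i$ and change no marks.

**Output:** the final points $\omega_1,\dots,\omega_N$ and their actions.

**Algorithm 2: Cluster-Rounded Online Ascent (CROA)**

**Input:** a step size $\eta$, parameters $(\mu,\beta)$, and the block length $\Delta=(N-1)B$.

1. Let $\mathbf x_1=\mathbf x_2$ be uniform. During block 1 the agents act arbitrarily, and agent 1 floods a random seed.
2. In each round $t$ of block $q\ge2$, every agent runs Algorithm 1 on $(\mathbf x_q,\pi_t)$ with that seed and executes its own action.
3. After each block $q$, agent $i$ projects its entries of $\mathbf x_q+\eta\sum_{t\in\text{block }q}\mathbf g_t(\mathbf x_q)$ onto its simplex in Euclidean norm. The result is its part of $\mathbf x_{q+2}$, which it floods during block $q+1$.

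**Remark 1 (Independent sampling).** Suppose $N$ agents can each reach any of $N$ widely separated targets. The uniform policy maximizes the concave extension, but independent sampling serves only a fraction $1-(1-1/N)^N$ of the targets. Algorithm 1 reduces such collisions.

## 4 α-REGRET LOWER BOUNDS AND GUARANTEES

**Assumption 1 (Oblivious bounded objectives).** The placements, weights and graphs are fixed independently of the algorithm's randomness. A bound $G\ge\max_{t,a}f_t(\{a\})$ is known.

**Definition 2 (Attainable ratio).** Fix a kernel and an information pattern. A ratio $\alpha$ is *attainable* if some randomized algorithm on the complete graph runs in time polynomial in $T$ and the instance size $I$, and satisfies
$$\mathbb E[\mathrm{Reg}_\alpha(T)]\le G\,\mathrm{poly}(I)\,T^{1-\nu}$$
for a constant $\nu>0$ whenever Assumption 1 holds and $C_T=0$. The *threshold* is the supremum of the attainable ratios.

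This requirement is deliberately weak, so the lower bounds also apply to time-varying networks and dynamic comparators. Real inputs are assumed available to any requested accuracy, and we ignore numerical error.

**Theorem 1 (Proof in Appendix B).** Suppose $\varphi(r)\to0$ as $r\to\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\alpha>1-1/e$ is attainable under private geometry. This remains true when all of the following hold:

- the metric is a line, and there is one target per round;
- every agent's sites are a translate of one fixed displacement set;
- the agents share randomness and learn $(\pi_t,w_t)$ after acting.

For shared geometry, the reduction of Guha & Khuller (1999) gives the following limit.

**Theorem 2 (Proof in Appendix C).** Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no $\alpha>1-(1-\theta)/e$ is attainable under shared geometry over general metrics, even for a fixed objective known in advance.

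The next theorem meets this limit for small $\theta$. Define
$$\alpha(\theta)=1-\frac1e+\max\left\{\frac{\min\{\theta,1/70\}}{e},\ 0.076\min\{\theta,1/3\}\right\}.\tag{3}$$
Use $(\mu,\beta)=(0.98,1/3)$ if the first term attains the maximum, and $(\mu,\beta)=(0.9,0.9)$ otherwise.

**Theorem 3 (Proof in Appendix E).** Suppose that Assumption 1 holds, geometry is shared, and the network is $B$-strongly connected with known $B$. Let $V_T\ge C_T$ be known, and set $\eta=\frac2G\sqrt{\frac{N+V_T}{n\Delta T}}$. Then CROA runs in polynomial time and
$$\mathbb E[\mathrm{Reg}_{\alpha(\theta)}(T)]\le3G\sqrt{nNB(N+V_T)T}.$$

The proof rests on a rounding inequality that involves no geometry.

**Theorem 4 (Proof in Appendix D).** Apply Steps 3–4 of Algorithm 1 to any disjoint clusters of common length $\beta\le0.9$. Each $\omega_i$ is uniform on $\Omega_i$, and for every $S\subseteq\Omega$,
$$\Pr[\text{no }\omega_i\text{ lies in }S]\le\exp\Big(-|S|-\sum_{k=1}^Mh(|S\cap K_k|)\Big),\tag{4}$$
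where
$$h(s)=\psi(-\kappa s)-s^2\rho(\beta-s)\ge0,\qquad \rho(b)=\frac{b(2b+5)}{4L^2(L+b)^2}.$$

**Corollary 1.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

1. Under private geometry, the threshold is $1-1/e$ for every kernel that vanishes at infinity.
2. Under shared geometry over general metrics, it lies in $[1-1/e+\theta/40,\ 1-1/e+\theta/e]$. It equals the upper endpoint when $\theta\le1/70$.

*Proof.* MA-OSMA attains $1-1/e$ without positional information (Zhang et al., 2025a, Theorem 3), and Theorem 1 gives the converse. Part 2 follows from Theorems 2 and 3, since $0.076\min\{\theta,1/3\}\ge\theta/40$ on $[0,1]$. □

**Remark 2 (Curvature).** Anonymous (2027) also tests the objectives $(1-c)m_t+cf_t$, where $m_t(\mathcal A)=\sum_{a\in\mathcal A}f_t(\{a\})$. Under the conditions of Theorem 3 and for known $c>0$, run CROA on $(1-c)m_t+c\,\alpha(\theta)\bar F_t$, with $m_t$ extended linearly. The rounding preserves marginals and $m_t\ge f_t$, so the same proof gives the ratio $1-c(1-\alpha(\theta))$. This exceeds $1-c/e$ when $\theta>0$.

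**Remark 3 (Scope).** Like the analysis of POSMA, Assumption 1 excludes positions that depend on earlier actions. In Theorem 1, positions may jump between rounds. The metric in Theorem 2 is not Euclidean, so better ratios may be possible in the plane under shared geometry.

## 5 NUMERICAL EXAMPLES

The table evaluates Theorems 1–3 for common kernels, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Recall that $1-1/e\approx0.6321$.

| Kernel | $\theta$ | Private threshold | Shared threshold, general metrics |
|---|---|---|---|
| $1/d$ | $1/3$ | $1-1/e$ | in $[0.657,\ 0.755]$ |
| $1/d^2$ | $1/9$ | $1-1/e$ | in $[0.640,\ 0.673]$ |
| $1/d^3$ | $1/27$ | $1-1/e$ | in $[0.637,\ 0.646]$ |
| $1/d^p$, $p\ge4$ | $3^{-p}$ | $1-1/e$ | $1-(1-3^{-p})/e$ |
| $e^{-d^2}$ or $\mathbf 1[d\le1]$ | $0$ | $1-1/e$ | $1-1/e$ |

## 6 CONCLUSION

For oblivious tracking objectives with kernels vanishing at infinity, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the ratio $1-1/e$ is optimal under private geometry. Under shared geometry it can be improved over general metrics exactly when $\theta>0$, and we determined the optimal improvement for $\theta\le1/70$. We did not determine the shared threshold for larger $\theta$. In particular, it remains open whether $1-2/(3e)$ is attainable for the inverse-distance utility.

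## A USEFUL THEOREMS AND LEMMAS

**Lemma 1 (Dinur & Steurer, 2014).** For every $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)\ln I$, where $I$ is the instance size.

For a family $\mathcal F$ of subsets of a universe $\mathcal U$, let $\mathrm{cov}(\mathcal F)$ be the fraction of $\mathcal U$ that it covers. The next lemma is the iteration of Guha & Khuller (1999), stated for families of random size.

**Lemma 2.** Fix $\varepsilon\in(0,1)$. Suppose that a randomized polynomial-time procedure, given $k$ and a set system coverable by $k$ sets, returns a subfamily $\mathcal F$ with
$$\mathbb E\Big[\mathrm{cov}(\mathcal F)-\frac{|\mathcal F|}{ek}\Big]\ge1-\frac2e+\varepsilon.$$
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof.* The expression in brackets is at most one. It is therefore at least $1-2/e+\varepsilon/2$ with probability at least $\varepsilon/2$, and repetition finds such a family with high probability.

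Put $z=|\mathcal F|/k$. The uncovered fraction is at most $(2-z)/e-\varepsilon/2\le e^{-z}-\varepsilon/2$. Hence $z\le z_0:=\ln(2/\varepsilon)$, and the uncovered fraction is at most
$$e^{-z-\varepsilon/2}\le e^{-(1+\varepsilon')z},\qquad \varepsilon'=\varepsilon/(2z_0).$$

Repeat on the uncovered elements, which remain coverable by $k$ sets. Each iteration covers a new element, and at least one element remains before the last iteration. Thus at most $k\big(z_0+\ln|\mathcal U|/(1+\varepsilon')\big)$ sets are used. Trying every $k$ gives, on large instances, a randomized approximation that is NP-hard by Lemma 1. □

**Lemma 3.** In a $B$-strongly connected network, flooding delivers a message to all agents within $(N-1)B$ rounds.

*Proof.* In any $B$ consecutive rounds, some edge leaves the set of previously informed agents, unless that set contains everyone. □

## B PROOF OF THEOREM 1

Suppose $\alpha=1-1/e+4\varepsilon$ is attainable, where $\varepsilon\in(0,1)$. Fix $r$ with $\varphi(r)>0$, and fix $R\ge2r$ with $\varphi(R-r)\le\varepsilon\varphi(r)$. Take sets $S_0,\dots,S_{m-1}\subseteq\mathcal U$, of which $k\le m$ cover $\mathcal U$. Put $H=\lceil m/\varepsilon\rceil$.

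**Construction.** There are $m$ groups of $k$ agents, indexed by $g\in\mathbb Z_m$. Each agent has actions $s=0,\dots,m-1$. If its base is the integer $p$, action $s$ has the site $R(p+s)+r$. Bases lie in $[-m,H]$, and the target locations are $R,2R,\dots,HR$.

Independently for each round, draw $z\in\{1,\dots,H\}$, $c\in\mathbb Z_m$ and $u\in\mathcal U$ uniformly and independently. Place one target of weight $1/\varphi(r)$ at $Rz$, so $G=1$. Let $s_g=(g+c)\bmod m$.

- If $u\in S_{s_g}$, group $g$ is *active*, and its agents have base $z-s_g$.
- Otherwise its agents have base $-m$.

Call the round a *hit* if an agent of some active group $g$ plays $s_g$. A hit has utility one. In any other round all chosen sites are at distance at least $R-r$ from the target, so the utility is at most $\varepsilon$.

**The comparator.** In every group, let the $k$ agents play the $k$ indices of a cover. Some such index $s$ has $u\in S_s$. The group $g=s-c$ is then active with $s_g=s$. This fixed joint action hits in every round, so $C_T=0$.

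Choose a polynomially large $T$ for which the expected regret is at most $\varepsilon T$. A uniformly random round is then a hit with probability at least $\alpha-2\varepsilon$.

**Extracting a family.** Choose a uniform round, simulate all earlier rounds, and fix the algorithm's random bits. An agent's next action now depends only on its own base. Let $A_g(p)$ be the set of actions that group $g$ would play at base $p$. It can be computed by simulation, and $|A_g(p)|\le k$.

Draw $z$ and $c$, and return
$$\mathcal F=\{S_s:\ s\in A_{s-c}(z-s)\}.$$
This family does not depend on $u$, and the round is a hit exactly when $\mathcal F$ covers $u$. Hence $\mathbb E[\mathrm{cov}(\mathcal F)]\ge\alpha-2\varepsilon$.

For fixed $s$, the group $s-c$ is uniform. The base $z-s$ takes at most $H+m$ values. Averaging over $z$ and $c$ therefore gives
$$\mathbb E|\mathcal F|\le\frac1{mH}\sum_{g,s,z}\mathbf 1[s\in A_g(z-s)]\le\frac{m(H+m)k}{mH}\le(1+\varepsilon)k.$$
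Consequently,
$$\mathbb E\Big[\mathrm{cov}(\mathcal F)-\frac{|\mathcal F|}{ek}\Big]\ge\alpha-2\varepsilon-\frac{1+\varepsilon}e\ge1-\frac2e+\varepsilon,$$
and Lemma 2 applies. The simulation may reveal all past rounds and all random bits to every agent. □

## C PROOF OF THEOREM 2

Ratios above one are not attainable, so assume $\theta<1$ and let $\alpha>1-(1-\theta)/e$. Choose $r$ such that $\theta'=\varphi(3r)/\varphi(r)$ satisfies $\theta'<1$ and $\alpha>1-(1-\theta')/e$.

Take a set system coverable by $k$ sets. The case $k=1$ can be solved directly. Otherwise create a site for each set, and a target of weight $1/(|\mathcal U|\varphi(r))$ for each element. A site is at distance $r$ from its own elements and at distance $3r$ from the others. Distinct sites are at distance $2r$, as are distinct targets. These distances form a metric.

Give each of $k$ agents one action at every site, and repeat this objective in all rounds. Playing a family $\mathcal F$ earns $\theta'+(1-\theta')\mathrm{cov}(\mathcal F)$. The optimum is one and $C_T=0$.

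If $\alpha$ is attainable, then for any fixed $\varepsilon>0$ and polynomially large $T$, the family played in a uniformly random round satisfies
$$\mathbb E[\mathrm{cov}(\mathcal F)]\ge\frac{\alpha-\varepsilon-\theta'}{1-\theta'}.$$
For small $\varepsilon$ this exceeds $1-1/e$ by a constant. Since $|\mathcal F|\le k$, Lemma 2 applies. □

## D PROOF OF THEOREM 4

**Marginals.** Cluster $K_k$ is free before agent $i$ with probability
$$\prod_{i'<i}(1-m_{i'k}/Q_{i'k})=Q_{ik}/Q_{1k}=\kappa Q_{ik}.$$
Every point drawn from $\Omega_i$ is therefore accepted with probability $\kappa$, so $\omega_i$ is uniform.

**Nonnegativity of $h$.** The function $\rho$ increases on $[0,L]$, and $\psi(-z)\ge z^2/2$ on $[0,1)$. Hence
$$h(s)\ge\Big(\frac{\kappa^2}2-\rho(\beta)\Big)s^2=\frac{\kappa^2}{2}\Big(1-\frac{\beta(2\beta+5)}{2L^2}\Big)s^2.\tag{5}$$
The coefficient is positive because $\beta(2\beta+5)\le6.12<6.48=2L^2$.

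**Setup.** Fix $S$ and let $u_i=|S\cap\Omega_i|$. If some $u_i=1$, then (4) is trivial. Otherwise define, for $k\ge0$,
$$s_{ik}=|S\cap K_k\cap\Omega_i|,\qquad b_{ik}=m_{ik}-s_{ik},\qquad v_{ik}=\frac{b_{ik}u_i}{1-u_i}.$$
Then $\sum_{k\ge0}b_{ik}=1-u_i$ and $\sum_{k\ge0}v_{ik}=\sum_{k\ge0}s_{ik}=u_i$. For $k\ge1$, set
$$g_{ik}=\frac{L+\sum_{i'\ge i}(b_{i'k}+v_{i'k})}{Q_{ik}},\qquad \xi_{ik}=\frac{g_{ik}}{g_{i+1,k}}-1,\qquad \Gamma_k=\sum_i(\xi_{ik}+\kappa s_{ik}-\kappa v_{ik}),$$
where $g_{N+1,k}=1$.

We first separate the clusters, then bound each one, and finally charge the errors to the agents.

**Lemma 4.** We have $\ln\Pr[S\text{ is missed}]\le-|S|-\sum_i\psi(-u_i)+\sum_{k\ge1}\Gamma_k$.

*Proof.* Let $P_i(J)$ be the probability that agents $i,\dots,N$ all miss $S$ when $J$ is the set of free clusters, divided by $\prod_{i'\ge i}(1-u_{i'})$. Write $d_i=v_{i0}-s_{i0}$. Since $b_{ik}/(1-u_i)=b_{ik}+v_{ik}$,
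$$P_i(J)=\sum_{k\in J}\frac{b_{ik}+v_{ik}}{Q_{ik}}P_{i+1}(J\setminus\{k\})+\Big(1+\kappa d_i-\sum_{k\in J}\frac{m_{ik}}{Q_{ik}}\Big)P_{i+1}(J).$$
The coefficients are probabilities divided by $1-u_i$, so they are nonnegative. The definition of $g_{ik}$ also gives
$$\xi_{ik}=\frac{b_{ik}+v_{ik}}{Q_{ik}\,g_{i+1,k}}-\frac{m_{ik}}{Q_{ik}}.$$

Let $Z_{N+1}=1$ and $Z_i=Z_{i+1}\exp\big(\kappa d_i+\sum_{k\ge1}\psi(\xi_{ik})\big)$. We claim that $P_i(J)\le Z_i\prod_{k\in J}g_{ik}$. This holds for $i=N+1$. By backward induction,
$$P_i(J)\le Z_{i+1}\Big(1+\kappa d_i+\sum_{k\in J}\xi_{ik}\Big)\prod_{k\in J}g_{i+1,k}\le Z_{i+1}e^{\kappa d_i}\prod_{k\in J}g_{ik}e^{\psi(\xi_{ik})},$$
and the claim follows from $\psi\ge0$.

Take $i=1$ with all clusters free. Since $\ln g_{1k}=\sum_i\ln(1+\xi_{ik})$, we get $\ln P_1\le\kappa\sum_id_i+\sum_{i,k}\xi_{ik}$. Now use $d_i=\sum_{k\ge1}(s_{ik}-v_{ik})$ and $\ln(1-u_i)=-u_i-\psi(-u_i)$. □

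Call agent $i$ *light* if $u_i\le1/2$, and *heavy* otherwise.

**Lemma 5.** Every cluster satisfies
$$\Gamma_k\le-h(|S\cap K_k|)+\sum_i\frac{s_{ik}^2}{2L^2}+\frac3{10}\sum_{i\text{ light}}\frac{b_{ik}u_i^2}{(1-u_i)^2}+\frac5{18}\sum_{i\text{ heavy}}v_{ik}.$$

*Proof.* Drop the index $k$. Let $s,b,v$ be the sums of $s_i,b_i,v_i$, so that $s+b=\beta$. Write $s_{>i}$, $v_{>i}$ and $v_{\ge i}$ for tail sums. Define
$$U_i=L+\sum_{i'\ge i}b_{i'},\qquad z_i=\frac{v_{\ge i}}{U_i},\qquad \chi=\frac1{L(L+b)}.$$
Then $L\le U_i\le Q_i$, and telescoping gives
$$\sum_i\frac{b_i}{U_iU_{i+1}}=\chi b.\tag{6}$$

Since $g_i=(U_i/Q_i)(1+z_i)$, we have $1+\xi_i=(1+\sigma_i)(1+\gamma_i)$, where
$$\sigma_i=\frac{U_iQ_{i+1}}{Q_iU_{i+1}}-1=\frac{b_is_{>i}}{Q_iU_{i+1}}-\frac{s_i}{Q_i},\qquad \gamma_i=\frac{z_i-z_{i+1}}{1+z_{i+1}}=\frac{v_i-b_iz_{i+1}}{U_i(1+z_{i+1})}.$$
We bound the three parts of $\xi_i=\sigma_i+\gamma_i+\sigma_i\gamma_i$ separately.

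*First part.* We have $\prod_i(1+\sigma_i)=U_1/Q_1=1-\kappa s$ and
$$-\frac{s_i}{L+s_i}\le\sigma_i\le\frac{b_is}{U_iU_{i+1}}.$$
The function $\psi$ decreases on $(-1,0]$ and increases on $[0,\infty)$. For $y\ge0$, both $\psi(y)$ and $\psi(-y/(1+y))$ are at most $y^2/2$. Together with (6), this gives
$$\sum_i\sigma_i+\kappa s=-\psi(-\kappa s)+\sum_i\psi(\sigma_i)\le-\psi(-\kappa s)+\sum_i\frac{s_i^2}{2L^2}+\frac{\chi^2b^2s^2}2.\tag{7}$$

*Second part.* Use $z_{i+1}-z_i\le b_iz_{i+1}/U_i$, then $z_{i+1}\le v/U_{i+1}\le v/L$, and then (6):
$$\sum_i\gamma_i=z_1+\sum_i(z_{i+1}-z_i)\frac{z_{i+1}}{1+z_{i+1}}\le\frac v{L+b}+\frac{\chi bv^2}{L+v}.$$
Since $1/(L+b)-\kappa\le s/(L+b)^2$,
$$\sum_i\gamma_i-\kappa v\le\frac{sv}{(L+b)^2}+\frac{\chi bv^2}{L+v}.\tag{8}$$

*Third part.* Each of $\sigma_i$ and $\gamma_i$ is a difference of two nonnegative terms. Discarding the negative products gives
$$\sigma_i\gamma_i\le\frac{b_i}{Q_iU_iU_{i+1}}(v_is_{>i}+s_iv_{>i}).$$
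Because $b_i\le b\le L$, the first factor is at most $b_i/(L(L+b_i)^2)\le b/(L(L+b)^2)$. The second factors sum to at most $sv$. Hence
$$\sum_i\sigma_i\gamma_i\le\frac{bsv}{L(L+b)^2}.\tag{9}$$

*Combining the parts.* The right sides of (8) and (9) sum to
$$H(v)=\chi\Big(sv+\frac{bv^2}{L+v}\Big),\qquad\text{where } 0\le H'\le\chi\beta\le\frac5{18}.$$
Split $v=v'+v''$ into its light and heavy contributions, and let $E=\sum_{i\text{ light}}b_iu_i^2/(1-u_i)^2$. By Cauchy–Schwarz, $v'^2\le bE$. Therefore
$$H(v)\le\chi s\sqrt{bE}+\frac{\chi b^2}LE+\frac5{18}v''\le\frac54\chi^2s^2b+\frac3{10}E+\frac5{18}v''.$$
The last step uses $XY\le\frac54X^2+\frac15Y^2$, and $\chi b^2/L\le1/10$ for $b\le0.9$. Add (7) and note that $\chi^2(b^2/2+5b/4)=\rho(b)$. □

**Charging the agents.** Sum Lemma 5 over the clusters. An agent with $u_i=u$ contributes at most
$$\frac{25}{162}u^2+\frac3{10}\frac{u^2}{1-u}\quad\text{if light},\qquad \frac{25}{162}u^2+\frac5{18}u\quad\text{if heavy}.$$
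By Lemma 4, it suffices to show that this is at most $\psi(-u)$. Let $\Lambda(u)=\psi(-u)/u^2=\sum_{l\ge0}u^l/(l+2)$.

For light agents, observe that
$$(1-u)\Lambda(u)=\frac12-\sum_{l\ge1}\frac{u^l}{(l+1)(l+2)}$$
is concave. So $(1-u)(\Lambda(u)-25/162)$ is concave as well. It exceeds $0.345$ at $u=0$ and $0.309$ at $u=1/2$, and hence exceeds $3/10$ in between.

For heavy agents, $\Lambda(u)\ge\Lambda(1/2)>0.77>25/162+5/9$, while $5u/18\le5u^2/9$. This proves (4). □

## E PROOF OF THEOREM 3

**Lemma 6.** With the parameters chosen after (3), the output $\mathcal A$ of Algorithm 1 satisfies $\mathbb E[f_t(\mathcal A)]\ge\alpha(\theta)\bar F_t(\mathbf x)$ for all target weights.

*Proof.* Write $\alpha=\alpha(\theta)$. Let $\vartheta=\min\{\theta,1/70\}$ for the first parameter choice, and $\vartheta=\min\{\theta,1/3\}$ for the second. Fix a target location $j$, and let $S_v\subseteq\Omega$ consist of the points whose site pays $j$ at least $v$. Define
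$$D(S)=\Pr[S\text{ is hit}]-\alpha\min\{1,|S|\}.$$
It suffices to prove $\int_0^\infty D(S_v)\,dv\ge0$.

**High levels.** Put $v_0=\varphi(r_j)$. If $v>v_0$, all sites of $S_v$ are closer to $j$ than $r_j$, so $|S_v|<\mu$. By (4) and concavity, $S_v$ is hit with probability at least $|S_v|(1-e^{-\mu})/\mu$. For the two parameter choices respectively,
$$\frac{1-e^{-0.98}}{0.98}>0.6374>\alpha,\qquad \frac{1-e^{-0.9}}{0.9}>0.659>\alpha.$$
Thus $D(S_v)\ge0$.

**Nearby clusters.** Consider the clusters that exist just after $j$ is scanned and that meet $\Omega(j,r_j)$. Call them *nearby*. They cover all but less than $\beta$ of $\Omega(j,r_j)$, so there is at least one. Each lies in a ball of radius at most $r_j$. By the triangle inequality, each is contained in $\Omega(j,3r_j)$.

**Pairing the remaining levels.** Let $S=S_v$ for some $v\in(\vartheta v_0,v_0]$, and let $S'=S_{v'}$ for some $v'\in(0,\vartheta v_0]$. If $\vartheta=0$, take $S'=\Omega$. Since $\varphi(3r_j)\ge\vartheta v_0$,
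$$S\supseteq\Omega(j,r_j),\qquad S'\supseteq S\cup\Omega(j,3r_j).$$
By averaging over $v$ and $v'$, it is enough to show
$$(1-\vartheta)D(S)+\vartheta D(S')\ge0.\tag{10}$$

Let $y=|S|\ge0.9$. Suppose that $S$ and $S'$ are missed with probabilities at most $e^{-y-p_1}$ and $e^{-y-p_2}$, where $p_1,p_2\ge0$. Put $R=(1-\vartheta)e^{-p_1}+\vartheta e^{-p_2}\le1$. The left side of (10) is at least
$$1-Re^{-y}-\vartheta\alpha-(1-\vartheta)\alpha\min\{1,y\}.$$
For fixed $R$, this is minimized over $y\ge0.9$ at $y=1$, because $e^{-0.9}<\frac23(1-1/e)$. It therefore suffices to prove
$$\alpha\le1-R/e.\tag{11}$$

**Case 1: $(\mu,\beta)=(0.98,1/3)$.** By (5), $h(s)\ge0.077s^2$. Suppose there are $q$ nearby clusters. Let $m=q/3$ be their total length, and let $z\le m$ be the length of their intersection with $S$. Then $z>0.98-1/3>0.64$ and $|S'|\ge y+m-z$. By (4) and Cauchy–Schwarz, we may take
$$p_1=0.077z^2/q,\qquad p_2=p_1+m-z.$$

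If $z\le1$, the inequality $e^m/m\ge e$ gives $z^2e^{m-z}/m\ge z^2e^{1-z}>0.587$. If $z>1$, then $m\ge z$ gives $z^2e^{m-z}/m\ge z>1$. In both cases,
$$p_1e^{m-z}>\frac{0.077\cdot0.587}3>\frac1{69}\ge\frac\vartheta{1-\vartheta}.$$
Hence
$$R=e^{-p_1}(1-\vartheta+\vartheta e^{z-m})\le(1-\vartheta)e^{-p_1}(1+p_1)\le1-\vartheta,$$
which is (11).

**Case 2: $(\mu,\beta)=(0.9,0.9)$.** Here $\kappa\beta=1/3$ and $e^{-h(\beta)}=\frac23e^{1/3}$. Take one nearby cluster $K$, and put $s=|S\cap K|$ and $b=\beta-s$. Since $K\subseteq S'$ and $|S'|\ge y+b$, inequality (4) allows
$$p_1=h(s),\qquad p_2=b+h(\beta).$$

We have $|\psi'|\le1/2$ on $[-1/3,0]$, and $\rho(b)\le5b/(4L^4)$. Thus
$$h(\beta)-h(s)\le\Big(\frac\kappa2+\frac{5\beta^2}{4L^4}\Big)b\le0.285b.$$
The convex function $\frac23e^{0.285b}+\frac13e^{-b}$ equals one at $b=0$ and is below $0.998$ at $b=0.9$. It follows that $\frac23e^{-p_1}+\frac13e^{-p_2}\le\frac23e^{1/3}$. Therefore
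$$R=(1-3\vartheta)e^{-p_1}+3\vartheta\big(\tfrac23e^{-p_1}+\tfrac13e^{-p_2}\big)\le1-\vartheta(3-2e^{1/3}).$$
Since $(3-2e^{1/3})/e>0.076$, inequality (11) holds. □

**Regret analysis.** By Lemma 3, all agents know $\mathbf x_q$ and the seed before block $q\ge2$. The policies and placements do not depend on the seed, so Lemma 6 applies in each round of these blocks. Since $\bar F_t\le NG$ on policies, the first block loses at most $NG\Delta$.

Complete each $\mathcal A_t^*$ by a fixed default action for every omitted agent, and let $\mathbf e_t$ be the resulting indicator vector. It remains optimal, and the agents switch actions at most $C_T$ times in total.

Let $\mathbf e_{(q)}$ be the comparator in the first round of block $q$, and let $\mathbf g_{(q)}$ be the summed supergradient of that block. Write $q(t)$ for the block of round $t$. Concavity and (2) give
$$\sum_t\big(f_t(\mathcal A_t^*)-\bar F_t(\mathbf x_{q(t)})\big)\le\sum_q\langle\mathbf g_{(q)},\mathbf e_{(q)}-\mathbf x_q\rangle+G\Delta C_T.$$

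As in Zinkevich (2003), nonexpansiveness of the projection gives
$$\langle\mathbf g_{(q)},\mathbf e_{(q)}-\mathbf x_q\rangle\le\frac{\|\mathbf x_q-\mathbf e_{(q)}\|_2^2-\|\mathbf x_{q+2}-\mathbf e_{(q)}\|_2^2}{2\eta}+\frac\eta2\|\mathbf g_{(q)}\|_2^2.$$
Sum over odd and even blocks separately. Each initial squared distance is at most $2N$, and one switch increases a squared distance by at most two. Moreover, $\sum_q\|\mathbf g_{(q)}\|_2^2\le nG^2\Delta T$. Hence
$$\mathbb E[\mathrm{Reg}_{\alpha(\theta)}(T)]\le\frac{2(N+V_T)}\eta+\frac{\eta nG^2\Delta T}2+G\Delta(N+V_T).$$

With the stated step size, the first two terms sum to $2G\sqrt{n\Delta(N+V_T)T}$. If $\Delta(N+V_T)\le nT$, the third term is at most half of this sum. Otherwise the trivial bound $NGT$ already proves the theorem.

Finally, Algorithm 1 creates at most $3N$ clusters, and (2) needs at most $n|\mathcal Y|$ oracle calls per action and round. The running time is therefore polynomial. □
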